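# Sharp Reverse Inequalities for Conditional Wasserstein Distances through Reversible Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the conditional Wasserstein distance between two joint laws can be when their ordinary $p$-Wasserstein distance is $\delta$ and their conditionals are Lipschitz in the observation. Let $1\le p\le2$, let the observations lie in an infinite-dimensional Hilbert space, and let the unknown lie in $[0,1]^d$. For $d\ne2p$, the worst case has order $\delta^{2/(2+\max\{d,2p\})}$. For $p=1$ and $d=2$, it has order $\delta^{1/2}\log^{1/4}(1/\delta)$. Thus the square-root inequality known in finite dimensions extends to functional observations exactly when the unknown is scalar. We also find the sharp dependence on the dimension of the observation. For function-valued unknowns with a Matérn-type Gaussian prior, the worst case is a negative power of $\log(1/\delta)$. Our upper bounds come from a random walk built from the joint coupling, and explicit Bayesian models attain them.

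## 1 Introduction

A conditional generative model should approximate a posterior $\nu^y=\nu(\cdot\mid y)$ for typical observations $y\sim\mu$. A natural measure of its error is the conditional Wasserstein distance $W_p^\mu$, which averages the distances between model and posterior over $y$. A dataset usually contains one unknown $u$ per observation, so it is much easier to compare the joint laws of $(y,u)$ in the ordinary distance $W_p$.

Kerrigan, Migliorini and Smyth (2024) develop the geometry of $W_p^\mu$ in separable Hilbert spaces. They prove that $W_p\le W_p^\mu$, and that no inequality $W_p^\mu\le CW_p$ holds in general. In their finite-dimensional experiments they select models by the joint $W_2$ error, and they motivate this metric by the fact that equal joint laws have equal conditionals.

This leaves a quantitative question. Their counterexample has conditionals that vary arbitrarily quickly with $y$, whereas many posteriors are Lipschitz in the data (Dolera and Mainini, 2023). For such posteriors, how much does a small joint error guarantee, and does the guarantee survive in function spaces? We make three contributions.

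1. In Section 4, we prove a reverse inequality that does not depend on the dimension of the observation. At a cost of order $\sqrt t\,W_p$, the two conditionals can be replaced by measures whose difference obeys the variance bound for samples of size $t$.
2. In Section 5, we find the best possible bound on $W_p^\mu$ in terms of $W_p$ for bounded unknowns of dimension $d$. There is a transition at $d=2p$. Below it, the dimension of the observation has no effect. Above it, the constant grows as an explicit power of that dimension, and the exponent changes in the infinite-dimensional limit.
3. In Section 6, we obtain sharp rates for smooth functional observations and for Gaussian priors. Under a planar Matérn-$3/2$ prior, guaranteeing conditional error $a$ requires joint error $\exp(-\Theta(a^{-4/3}))$ in the worst case.

## 2 Related Work

**Joint and Conditional Distances.** Conditional transport is also studied by Gigli (2008), Hosseini et al. (2023) and Chemseddine et al. (2024). The closest work to ours is Blanchet et al. (2024), who bound adapted Wasserstein distances by ordinary ones in Euclidean spaces. In particular, they prove $\mathcal{AW}_1\le C\sqrt{W_1}$ for Lipschitz kernels. For Lipschitz kernels with a common first marginal, the two-step adapted distance is comparable to $W_p^\mu$.

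Their method smooths with additive noise, at a cost that grows with the dimension. We use the same device for Proposition 1(c). Our dimension-free bounds use a different smoothing, and our examples show when the dependence on dimension is unavoidable. Acciaio et al. (2025) obtain finite-dimensional comparisons under Sobolev assumptions on densities.

**Random Walks and Matching.** Our smoothing combines Ball's (1992) Markov type inequality with an $H_{-1}$ estimate of the kind used by Kipnis and Varadhan (1986). Balancing two semigroup estimates to prove an interpolation inequality follows Ledoux (2003). The threshold $d=2p$ is familiar from empirical measures (Fournier and Guillin, 2015; Weed and Bach, 2019).

The planar logarithm has the same origin as in Ajtai, Komlós and Tusnády (1984). For that case we adapt the Fourier and Lipschitz truncation arguments of Ambrosio et al. (2019) and Bobkov and Ledoux (2021). For Gaussian priors we use product quantizers, as in Luschgy and Pagès (2002).

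## 3 Background and Notation

Throughout, $Y$ and $U$ are separable real Hilbert spaces, $1\le p\le2$, and $0<\delta\le1$. The product $Y\times U$ carries its Hilbert norm. We write $\mathcal P_p^\mu(Y\times U)$ for the laws with finite $p$th moment and $Y$-marginal $\mu$, and $\eta^y$ for the conditionals of $\eta$. The conditional Wasserstein distance is
$$
W_p^\mu(\eta,\nu)=\Big(\int_Y W_p^p(\eta^y,\nu^y)\,d\mu(y)\Big)^{1/p}.
$$

**Definition 1 (Admissible Pairs).** A pair $\eta,\nu\in\mathcal P_p^\mu(Y\times U)$ is *$\delta$-admissible* if $W_p(\eta,\nu)\le\delta$ and
$$
W_p(\eta^y,\eta^{y'})\le|y-y'|,\qquad W_p(\nu^y,\nu^{y'})\le|y-y'|
$$
for all $y,y'$ in a set of full $\mu$-measure.

If the Lipschitz constant is $L\ge1$, rescaling $y$ reduces the problem to this definition with $L\delta$ in place of $\delta$.

Let $\Omega_d=[0,1]^d$ for finite $d$, and let $\Omega_\infty$ be the closed unit ball of $\ell^2$. Exponents involving $d=\infty$ are read as limits.

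**Definition 2 (Reverse Modulus).** For $1\le k,d\le\infty$, let $\omega_{p,d,k}(\delta)$ be the supremum of $W_p^\mu(\eta,\nu)$ over all $\mu$ and all $\delta$-admissible pairs supported on $Y\times\Omega_d$, where $\dim Y=k$.

Constants implied by $\lesssim$ and $\asymp$ may depend on $p$ and $d$, and in Section 6 on the smoothness exponent or the prior. They never depend on $k$, $\mu$ or $\delta$. We write $\|A-B\|$ for the total mass of $|A-B|$.

We use three standard facts. First, $W_p^p$ is jointly convex. Second, $W_p^p(A,B)\le R^p\|A-B\|$ on a set of diameter $R$. Third, if $\mathcal D_j$ partitions $[0,1]^d$ into cubes of side $2^{-j}$, then
$$
W_p^p(A,B)\lesssim\sum_{j\ge1}2^{-jp}\sum_{Q\in\mathcal D_j}|A(Q)-B(Q)| \tag{1}
$$
for probability measures on the cube (Weed and Bach, 2019, Proposition 1).

## 4 Smoothing along a Coupling

A small joint distance means that a small perturbation of $y$ nearly turns one law into the other. It is natural to hide that perturbation by blurring $y$. Isotropic noise does so at a cost proportional to $\sqrt{\dim Y}$.

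We instead blur $y$ using only the moves that the coupling makes. Allowing each move in both directions gives a reversible random walk, which travels a distance of order at most $\sqrt t\,\delta$ in $t$ steps.

**Proposition 1 (Reduction to Sampling Fluctuations).** Let $(\eta,\nu)$ be $\delta$-admissible and let $t\ge1$. Let $\Pi$ be an orthogonal projection on $Y$ of rank $1\le k\le\infty$, and set $e_\Pi=(\int|y-\Pi y|^p\,d\mu)^{1/p}$. There are random probability measures $A,B$ on $U$, each with mean equal to the $U$-marginal of $\nu$, such that:

**(a)** $W_p^\mu(\eta,\nu)\le9\sqrt t\,\delta+4e_\Pi+\big(\mathbb E\,W_p^p(A,B)\big)^{1/p}$.

**(b)** For every countable family of bounded Borel functions $f_i$ on $U$,
$$
\sum_i\mathbb E\Big|\int f_i\,d(A-B)\Big|^2\le\frac4t\,\sup_u\sum_i|f_i(u)|^2 .
$$

**(c)** $\mathbb E\|A-B\|\le\sqrt{k/t}$.

For $\Pi=I$, parts (a) and (b) involve no dimension. Up to a constant, (b) is the bound satisfied by two independent empirical measures of size $t$ from a common law. This lets us apply the methods of optimal matching, although the problem involves no sampling.

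## 5 The Sharp Reverse Modulus

We now state our main result. Set $\Lambda=1+\log\min\{k,1/\delta\}$.

**Theorem 1 (Sharp Reverse Inequality).** Let $1\le k\le\infty$.

**(a)** If $d<2p$, then $\omega_{p,d,k}(\delta)\asymp\delta^{1/(p+1)}$.

**(b)** If $2p<d\le\infty$, then
$$
\omega_{p,d,k}(\delta)\asymp\min\Big\{\big(k^{\frac12-\frac pd}\,\delta\big)^{\frac1{p+1}},\ \delta^{\frac2{d+2}}\Big\}.
$$

**(c)** If $p=1$ and $d=2$, then $\omega_{1,2,k}(\delta)\asymp\delta^{1/2}\Lambda^{1/4}$.

**(d)** If $d=2p>2$, then $\delta^{1/(p+1)}\lesssim\omega_{p,d,k}(\delta)\lesssim(\Lambda\delta)^{1/(p+1)}$.

All lower bounds hold with $\eta=\mu\otimes\rho$, where $\rho$ is the $U$-marginal of $\nu$. For finite $d$, they hold with one compactly supported $\mu$ that depends only on $k$.

Thus the extremal model ignores the observation and samples from the prior. When $k=d=\infty$, its conditional error can stay bounded below while its joint error tends to zero.

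**Example: The Square-Root Inequality.** Take $p=1$, and let $C_{k,d}$ be the best constant in $W_1^\mu\le C_{k,d}\sqrt{\delta}$ over $\delta$-admissible pairs and $\delta\le 1$. Theorem 1 gives the following orders.

| Unknown | $C_{k,d}$ for finite $k$ | Modulus for $k=\infty$ |
|---|---|---|
| $d=1$ | $1$ | $\delta^{1/2}$ |
| $d=2$ | $(1+\log k)^{1/4}$ | $\delta^{1/2}\log^{1/4}(e/\delta)$ |
| $3\le d<\infty$ | $k^{1/4-1/(2d)}$ | $\delta^{2/(d+2)}$ |
| $d=\infty$ | $k^{1/4}$ | $1$ |

**Extremal Posteriors.** The lower bounds give each of $n$ regions of $U$ its own coordinate of $y$. The conditional distance records the discrepancy in all $n$ regions. A joint coupling knows which region contains $u$, so it needs to move only one coordinate.

For a positive, nonincreasing, square-summable sequence $b$, put
$$
\mu_b=\bigotimes_{i=1}^k\operatorname{Unif}[0,2\pi b_i].
$$
We mostly use $b_i^*=2i^{-1/2}/(1+\log i)$, which satisfies $b_i^*\ge1/i$. Both propositions below produce pairs with $\eta=\mu\otimes\rho$ as in Theorem 1.

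**Proposition 2 (One Scale).** Let $n\le k$ be a positive integer and let $0<a\le\min\{n^{-1/d}/8,\sqrt n\,b_n\}$. For $\mu=\mu_b$, there is a pair on $Y\times\Omega_d$ with $1$-Lipschitz conditionals such that
$$
W_p^\mu(\eta,\nu)\ge\frac a{16},\qquad W_p(\eta,\nu)\le64\,a^{p+1}n^{\frac pd-\frac12}.
$$

When $p=1$ and $d=2$, every $n$ gives the same tradeoff, and we gain by superposing scales.

**Proposition 3 (Many Scales).** Let $p=1$. Let $J\ge1$ be an integer with $4^J\le k$, and let $0<\theta\le2^{-J}$. For $\mu=\mu_{b^*}$, there is a pair on $Y\times\Omega_2$ with $1$-Lipschitz conditionals such that
$$
W_1^\mu(\eta,\nu)\gtrsim\theta\sqrt J,\qquad W_1(\eta,\nu)\le2\theta^2\sqrt J .
$$
Its conditionals have smooth densities between $1/2$ and $3/2$.

## 6 Function Spaces

**Smooth Observations.** Functional observations often concentrate near subspaces of low dimension. Let $\dim Y=\infty$, and let $\Pi_j$ project onto the first $j$ vectors of a fixed orthonormal basis.

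**Theorem 2 (Effect of Smoothness).** Let $r>0$ and $2p<d\le\infty$. Restrict the supremum in Definition 2 to marginals satisfying $\int|y-\Pi_jy|^2\,d\mu\le j^{-2r}$ for all $j\ge1$. The resulting modulus has order $\delta^{1/\kappa}$, where
$$
\kappa=p+1+\Big(\frac12-\frac pd\Big)\min\Big\{d,\frac1r\Big\}.
$$

Smoothness therefore improves the exponent of Theorem 1 exactly when $r>1/d$.

**Gaussian Priors.** We next fix the prior and allow an arbitrary observation law.

**Theorem 3 (Logarithmic Modulus).** Let $\dim Y=\infty$. Let $\rho$ be a centered Gaussian measure on $U$ with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfying $\lambda_j\asymp j^{-2s-1}$, where $s>0$. Over all $\mu$ and all $\delta$-admissible pairs in which $\nu$ has $U$-marginal $\rho$,
$$
\sup W_p^\mu(\eta,\nu)\asymp\big(\log(e/\delta)\big)^{-s}.
$$
The lower bound holds with one Gaussian $\mu$ and the fixed model $\eta=\mu\otimes\rho$. In these examples it holds for $W_1(\eta^y,\nu^y)$ at every $y$, and each $\nu^y$ is a finite mixture of Gaussians equivalent to $\rho$.

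In the extremal example, the observation lists many candidates for a block of coefficients of $u$. One candidate is a noisy copy of that block, and the others are independent of $u$. Redrawing the informative candidate removes all dependence between $y$ and $u$, yet barely moves $y$.

The Darcy flow experiment of Kerrigan et al. (2024) uses a planar Matérn-$3/2$ prior. For this prior $\lambda_j\asymp j^{-5/2}$, so $s=3/4$, which gives the rate quoted in the introduction.

## 7 Conclusion

We have determined how far the inequality $W_p\le W_p^\mu$ can be reversed for Lipschitz conditionals. For bounded finite-dimensional unknowns, a joint error gives a polynomial guarantee however many quantities are observed. For function-valued unknowns with a Matérn-type prior, the best guarantee that is uniform over observation laws is logarithmic.

**Limitations.** Our bounds differ by a logarithmic factor in the two cases $(p,d)=(3/2,3)$ and $(2,4)$, and we do not treat $p>2$. The results concern population distances in the worst case. They do not show that any particular trained model has a large conditional error.

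## Appendix A. Proofs: Section 4

**Proof of Proposition 1.** Let $(y_0,u_0,y_1,u)$ be an optimal coupling of $\eta$ and $\nu$ for $W_p$. Let $\alpha$ be the law of $(y_0,u)$. Conditioning on $y_0$ gives $W_p^\mu(\eta,\alpha)\le\delta$. We do not need the conditionals of $\alpha$ to be Lipschitz.

**Step one: additive noise.** If $k<\infty$, let $g\sim N(0,\sigma^2\Pi)$ be independent of the coupling, with $\sigma=\delta\sqrt{t/k}$. If $k=\infty$, let $g=0$. In both cases $\mathbb E|g|^2\le t\delta^2$.

Set $x_i=\Pi y_i+g$. The pairs $(y_0,x_0)$ and $(y_1,x_1)$ have the same law. Let $\lambda$ be the law of $x_0$, and define
$$
F^x=\operatorname{Law}(u\mid x_0=x)-\operatorname{Law}(u\mid x_1=x)
=\mathbb E[\alpha^{y_0}-\nu^{y_0}\mid x_0=x].
$$
Two Gaussians with covariance $\sigma^2I$ and means $v,v'$ differ by at most $|v-v'|/\sigma$ in the norm $\|\cdot\|$. For finite $k$, conditioning on $(y_0,y_1,u)$ therefore gives
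$$
\int\|F^x\|\,d\lambda(x)=\|\operatorname{Law}(x_0,u)-\operatorname{Law}(x_1,u)\|\le\frac\delta\sigma=\sqrt{k/t}. \tag{2}
$$

**Step two: the walk.** Put $D=|x_0-x_1|$ and $w=\min\{1,(\delta/D)^{2-p}\}$, with $w=1$ when $D=0$. This weight slows down long jumps. Since $\mathbb ED^p\le\delta^p$ and $0\le2-p\le p$,
$$
\mathbb E[wD^2]\le\delta^2,\qquad \mathbb E[1/w]\le1+\mathbb E(D/\delta)^{2-p}\le2. \tag{3}
$$
Define a Markov kernel by
$$
Ph(x)=h(x)+\tfrac14\mathbb E\big[w\,(h(x_1)-h(x_0))\mid x_0=x\big]
+\tfrac14\mathbb E\big[w\,(h(x_0)-h(x_1))\mid x_1=x\big].
$$
In $L^2(\lambda)$ we have
$$
\langle h,(I-P)h'\rangle=\tfrac14\mathbb E\big[w\,(h(x_0)-h(x_1))(h'(x_0)-h'(x_1))\big]. \tag{4}
$$
Hence $P$ is reversible for $\lambda$, and $0\le P\le I$ as an operator.

Let $N=\lceil t\rceil\le2t$. Given the preceding variables, draw $z$ from $P^N(x_0,\cdot)$. Define
$$
A=\mathbb E[\alpha^{y_0}\mid z],\qquad B=\mathbb E[\nu^{y_0}\mid z].
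$$
Both have mean $\operatorname{Law}(u)$. By reversibility,
$$
A-B=\mathbb E[F^{x_0}\mid z]=\int F^x\,P^N(z,dx).
$$
Part (c) follows from (2) and Jensen's inequality. It is vacuous when $k=\infty$.

**Step three: fluctuations.** Let $f$ be real and bounded, and put $G(x)=\int f\,dF^x$. For $h\in L^2(\lambda)$, Cauchy–Schwarz and (4) give
$$
\langle h,G\rangle^2=\big(\mathbb E[f(u)(h(x_0)-h(x_1))]\big)^2
\le4\,\mathbb E[f(u)^2/w]\,\langle h,(I-P)h\rangle .
$$
Take $h=P^{2N}G$. The left side is $\|P^NG\|_2^4$. Since $\tau^{2N}(1-\tau)\le1/(2N)$ on $[0,1]$, the spectral theorem gives $\langle h,(I-P)h\rangle\le\|P^NG\|_2^2/(2N)$. Consequently
$$
\mathbb E\Big(\int f\,d(A-B)\Big)^2=\|P^NG\|_2^2\le\frac2N\,\mathbb E[f(u)^2/w].
$$
Summing over the $f_i$ and using (3) proves (b). For complex functions, apply this to their real and imaginary parts.

**Step four: displacement.** Since $1-\tau^N\le N(1-\tau)$ on $[0,1]$, every bounded $h$ satisfies
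$$
\mathbb E(h(z)-h(x_0))^2=2\langle h,(I-P^N)h\rangle
\le\frac N2\,\mathbb E\big[w\,(h(x_0)-h(x_1))^2\big].
$$
Apply this to each coordinate of $Y$, clipped to $[-M,M]$. Let $M\to\infty$ and sum over coordinates. By (3), $\mathbb E|z-x_0|^2\le t\delta^2$. Therefore
$$
(\mathbb E|y_0-z|^p)^{1/p}\le2\sqrt t\,\delta+e_\Pi.
$$

Given $z$, let $y'$ be a conditionally independent copy of $y_0$. Convexity and the Lipschitz assumption yield
$$
\big(\mathbb E\,W_p^p(\nu^{y_0},B)\big)^{1/p}\le(\mathbb E|y_0-y'|^p)^{1/p}\le4\sqrt t\,\delta+2e_\Pi .
$$
The same bound holds between $\eta^{y_0}$ and $\bar\eta=\mathbb E[\eta^{y_0}\mid z]$. Convexity also gives $\mathbb E\,W_p^p(\bar\eta,A)\le W_p^\mu(\eta,\alpha)^p\le\delta^p$. The triangle inequality along $\eta^{y_0},\bar\eta,A,B,\nu^{y_0}$ proves (a). ∎

## Appendix B. Proofs: Section 5

### B.1 Upper Bounds

We allow a general projection $\Pi$ of rank $k$, since it is needed for Theorem 2. For Theorem 1, take $\Pi=I$, so that $e_\Pi=0$.

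Let $A,B$ be as in Proposition 1, and set $K=\min\{k,t\}$. They are almost surely supported on $\Omega_d$. Part (c) and $\|A-B\|\le2$ give
$$
\mathbb E\|A-B\|\le2\sqrt{K/t}. \tag{5}
$$
For finite $d$, apply part (b) to the indicators of the cubes in $\mathcal D_j$. Together with Cauchy–Schwarz and (5), this gives
$$
\mathbb E\sum_{Q\in\mathcal D_j}|A(Q)-B(Q)|\le2\sqrt{\min\{2^{jd},K\}/t}.
$$
Summing in (1), we obtain
$$
\mathbb E\,W_p^p(A,B)\lesssim\frac{S(K)}{\sqrt t},\qquad
S(K)=\begin{cases}1,&d<2p,\\ 1+\log K,&d=2p,\\ K^{1/2-p/d},&d>2p.\end{cases} \tag{6}
$$
For $d=\infty$, (6) follows directly from (5).

**The planar case.** For $p=1$ and $d=2$, we claim that (6) holds with $S(K)=\sqrt{1+\log K}$.

Extend a $1$-Lipschitz function $\phi$ on the square by reflection to a $1$-Lipschitz function of period $2$ in each variable. Its Fourier coefficients for the characters $\chi_m(u)=e^{i\pi m\cdot u}$ satisfy $\sum_{m\in\mathbb Z^2}\pi^2|m|^2|\hat\phi(m)|^2\le1$. Convolution with $N(0,\epsilon^2I)$ changes $\phi$ uniformly by at most $\sqrt2\,\epsilon$. Kantorovich duality and Cauchy–Schwarz now give
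$$
W_1(A,B)\le\sqrt2\,\epsilon\|A-B\|+
\Big(\sum_{m\ne0}\frac{e^{-\pi^2\epsilon^2|m|^2}}{\pi^2|m|^2}\Big|\int\chi_m\,d(A-B)\Big|^2\Big)^{1/2}.
$$
For $\epsilon\le1$, the weights in this sum total $O(1+\log(1/\epsilon))$. Take $\epsilon=K^{-1/2}$ and apply (5) and Proposition 1(b). This proves the claim.

**Choice of $t$.** Proposition 1(a) gives
$$
W_p^\mu(\eta,\nu)\lesssim e_\Pi+\sqrt t\,\delta+\big(S(K)/\sqrt t\big)^{1/p}. \tag{7}
$$
For $S_0\ge1$, choose $\sqrt t=(S_0\delta^{-p})^{1/(p+1)}\ge1$. Whenever $S(K)\lesssim S_0$, we obtain
$$
W_p^\mu(\eta,\nu)\lesssim e_\Pi+(S_0\delta)^{1/(p+1)}. \tag{8}
$$
Take $S_0=1$ in case (a), $S_0=\sqrt\Lambda$ in case (c), and $S_0=\Lambda$ in case (d). In the last two cases $S_0\le1/\delta$, so $t\le\delta^{-2}$ and $1+\log K\le2\Lambda$, as required.

In case (b), taking $S_0=k^{1/2-p/d}$ gives the first bound when $k$ is finite. For the second, use $K\le t$ to bound the last term of (7) by $t^{-1/d}$, and take $t=\delta^{-2d/(d+2)}$. This proves all upper bounds in Theorem 1. ∎

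### B.2 Extremal Posteriors

Both constructions use the following lemma, whose proof is Moser's (1965) flow argument.

**Lemma 1 (Oscillating Likelihoods).** Let $\mu=\mu_b$, let $n\le k$ be finite, and let $\rho$ be a probability measure on $\Omega_d$. Suppose that $f_1,\dots,f_n$ are Borel functions with $\int f_i\,d\rho=0$ and $\sum_i|f_i|\le1/2$. Given $0<h_i\le b_i$, define
$$
h_i'=\frac{b_i}{\lfloor b_i/h_i\rfloor},\qquad \xi_i(y)=\cos(y_i/h_i'),\qquad
\nu^y=\Big(1+\sum_i\xi_i(y)f_i\Big)\rho .
$$
Under $\mu$, the $\xi_i$ are independent, with mean $0$ and variance $1/2$. They satisfy $|\xi_i(y)-\xi_i(y')|\le|y_i-y_i'|/h_i$. The law $\nu=\mu(dy)\nu^y(du)$ has $U$-marginal $\rho$, and
$$
W_p(\mu\otimes\rho,\nu)\le4\sup_u\Big(\sum_ih_i^2f_i(u)^2\Big)^{1/2}.
$$

**Proof.** We have $h_i\le h_i'\le2h_i$, and $[0,2\pi b_i]$ contains a whole number of periods of $\xi_i$. This gives every assertion but the last.

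Fix $u$. On the box formed by the first $n$ coordinates, set
$$
q_\tau(y)=1+\tau\sum_if_i(u)\xi_i(y),\qquad
v_\tau(y)=-\frac{\big(f_i(u)h_i'\sin(y_i/h_i')\big)_{i\le n}}{q_\tau(y)},\qquad 0\le\tau\le1.
$$
Since $q_\tau\ge1/2$, the field is smooth. It is tangent to each face of the box and satisfies $\partial_\tau q_\tau+\operatorname{div}(q_\tau v_\tau)=0$. Its time-one flow thus sends $\mu$ to $q_1\mu$, which is the law of $y$ given $u$ under $\nu$. The speed is at most $4(\sum_ih_i^2f_i(u)^2)^{1/2}$. Applying this flow for each $u$, while leaving $u$ fixed, gives the required coupling. ∎

**Proof of Proposition 2.** Put $\ell=n^{-1/d}/4$. Choose $n$ segments of length $\ell$ in $\Omega_d$ at mutual distance at least $\ell$. For finite $d$, center them in distinct cells of a grid of side $1/\lceil n^{1/d}\rceil\ge2\ell$. For $d=\infty$, use $[\frac34e_i,e_i]$ with $(e_i)$ orthonormal.

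Let $\theta=(a/\ell)^p\le1/2$. For $|\xi|\le1$, define a law on $[0,1]$ by
$$
\rho_\xi=\Big(\frac{1-\theta}2+\frac{\theta\xi}4\Big)\delta_0+\theta\operatorname{Leb}+\Big(\frac{1-\theta}2-\frac{\theta\xi}4\Big)\delta_1,
$$
where $\delta_0,\delta_1$ are point masses. Its quantile function is
$$
\tau\mapsto\frac{\tau-(1-\theta)/2}{\theta}-\frac\xi4,
$$
clipped to $[0,1]$. The derivative in $\xi$ equals $-1/4$ on an interval of length $\theta$ and vanishes elsewhere. Any two of these intervals overlap in length at least $\theta/2$. It follows that
$$
\tfrac18\theta^{1/p}|\xi-\xi'|\le W_p(\rho_\xi,\rho_{\xi'})\le\tfrac14\theta^{1/p}|\xi-\xi'|. \tag{9}
$$

Let $\rho$ place a rescaled copy of $\rho_0$, with mass $1/n$, on each segment. Let $f_i$ equal $\theta/(2(1-\theta))$ at the first endpoint of segment $i$, the negative of this at the second endpoint, and zero elsewhere. The $f_i$ have disjoint supports and $|f_i|\le\theta$. Apply Lemma 1 with $h_i=a/\sqrt n\le b_i$. Then $\nu^y$ places a copy of $\rho_{\xi_i(y)}$ on segment $i$.

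Transporting within segments, and using (9) and $p\le2$, gives
$$
W_p(\nu^y,\nu^{y'})\le a\Big(\frac1n\sum_i|\xi_i(y)-\xi_i(y')|^2\Big)^{1/2}\le|y-y'|.
$$

Transport between different segments cannot lower the cost. Indeed, in any coupling of $\rho$ and $\nu^y$, the mass leaving a segment equals the mass entering it. Recoupling these masses inside the segment costs at most $\ell^p$ per unit, whereas leaving it costs at least $\ell^p$. By (9),
$$
W_p^\mu(\mu\otimes\rho,\nu)^p\ge(a/8)^p\,\frac1n\sum_i\mathbb E|\xi_i|^p\ge\tfrac12(a/8)^p\ge(a/16)^p .
$$
Finally, Lemma 1 bounds the joint distance by $4\theta a/\sqrt n\le64\,a^{p+1}n^{p/d-1/2}$. ∎

**Proof of Proposition 3.** Let $\rho$ be Lebesgue measure on the square. Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$ with $|\psi|,|\Delta\psi|\le1/2$. For $Q\in\mathcal D_j$ with $0\le j<J$ and lower left corner $u_Q$, put
$$
g_Q(u)=2^{-j}\psi(2^j(u-u_Q)),\qquad f_Q=-\theta\Delta g_Q,\qquad h_Q=\theta2^{-j}.
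$$
Number the squares in order of decreasing size. There are at most $4^J\le k$ of them. A square of level $j$ has index $i\le2\cdot4^j$, so $h_Q\le2^{-2j-1}\le1/i\le b_i^*$. Also $\int f_Q\,d\rho=0$ and $\sum_Q|f_Q|\le\theta2^J/2\le1/2$. Thus Lemma 1 applies and gives
$$
\nu^y=(1-\theta\Delta g^y)\rho,\qquad g^y=\sum_Q\xi_Q(y)g_Q .
$$
At each $u$, at most $J$ of the terms $h_Qf_Q(u)$ are nonzero, and each has absolute value at most $\theta^2/2$. The joint distance is therefore at most $2\theta^2\sqrt J$.

**Step one: the Lipschitz bound.** For real coefficients $c_Q$, let $G_j=\sum_{Q\in\mathcal D_j}c_Qg_Q$ and $s_j^2=4^{-j}\sum_{Q\in\mathcal D_j}c_Q^2$. Disjointness of supports gives $\|G_j\|_2\le2^{-j}s_j/2$ and $\|\Delta G_j\|_2\le2^js_j/2$. Integrating by parts onto the coarser level,
$$
|\langle\nabla G_i,\nabla G_j\rangle|\le\tfrac14\,2^{-|i-j|}s_is_j.
$$
Hence $\|\sum_j\nabla G_j\|_2^2\le\sum_js_j^2$. Taking $c_Q=\xi_Q(y)-\xi_Q(y')$ and using duality, we get
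$$
W_1(\nu^y,\nu^{y'})\le\theta\|\nabla(g^y-g^{y'})\|_2\le|y-y'|.
$$

**Step two: the conditional distance.** Write $g=g^y$. At each point, $\nabla g$ is a sum of at most $J$ independent, centered, uniformly bounded vectors. Therefore
$$
\mathbb E\|\nabla g\|_2^2=\tfrac J2\|\nabla\psi\|_2^2,\qquad \mathbb E\|\nabla g\|_4^4\lesssim J^2. \tag{10}
$$
Let $M$ be the Hardy–Littlewood maximal function of $|\nabla g|$ on $\mathbb R^2$. We use the maximal inequality $\|M\|_4\lesssim\|\nabla g\|_4$ and the pointwise estimate
$$
|g(u)-g(v)|\le C_0|u-v|\,(M(u)+M(v))
$$
(see Hajłasz, 1996). For $R>0$, extend the restriction of $g$ to $\{M\le R\}$ to a $2C_0R$-Lipschitz function $\phi$. The gradients of $g$ and $\phi$ agree almost everywhere on that set. On its complement, $|\nabla(g-\phi)|\lesssim M$. Thus
$$
\|\nabla(g-\phi)\|_2^2\lesssim\int_{\{M>R\}}M^2\lesssim R^{-2}\|\nabla g\|_4^4.
$$
Testing against $\phi$ gives
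$$
2C_0R\,W_1(\rho,\nu^y)\ge\theta\int\nabla\phi\cdot\nabla g
\ge\frac\theta2\big(\|\nabla g\|_2^2-\|\nabla(g-\phi)\|_2^2\big).
$$
Take expectations, and let $R$ be a sufficiently large constant multiple of $\sqrt J$. By (10), $W_1^\mu(\mu\otimes\rho,\nu)\gtrsim\theta\sqrt J$. ∎

### B.3 Lower Bounds

We complete the proof of Theorem 1. If $d\le2p$, let $n=1$. Otherwise let $n=\lfloor\min\{k,\delta^{-2d/(d+2)}\}\rfloor$. In both cases $\delta\le n^{-1/2-1/d}$, so
$$
a:=c\,\big(\delta n^{1/2-p/d}\big)^{1/(p+1)}\le c\,n^{-1/d}.
$$
For finite $d$, take $b=b^*$ and $c=1/(8d)$. Since $1+\log n\le dn^{1/d}$, the hypotheses of Proposition 2 hold. For $d=\infty$, take $c=1/8$ and any allowed sequence with $b_1=\dots=b_n=1$.

Proposition 2 gives joint distance at most $64c^{p+1}\delta\le\delta$ and conditional distance at least $a/16$. This proves the lower bounds in (a), (b) and (d). It also proves (c) when $\min\{k,1/\delta\}<4$.

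In the remaining case of (c), take $J=\lfloor\log_4\min\{k,1/\delta\}\rfloor\asymp\Lambda$ and $\theta^2=\delta/(2\sqrt J)\le4^{-J}$. Proposition 3 gives a $\delta$-admissible pair with $W_1^\mu\gtrsim\delta^{1/2}J^{1/4}$. ∎

## Appendix C. Proofs: Section 6

### C.1 Smooth Observations

**Proof of Theorem 2.** If $1/r\ge d$, then $1/\kappa=2/(d+2)$, and the upper bound follows from Theorem 1. Otherwise, (8) with $\Pi=\Pi_j$ gives
$$
W_p^\mu(\eta,\nu)\lesssim j^{-r}+\big(j^{1/2-p/d}\delta\big)^{1/(p+1)}.
$$
For $j=\lceil\delta^{-1/(r\kappa)}\rceil$, both terms are $O(\delta^{1/\kappa})$.

For the lower bound, take $b_i=c_ri^{-r-1/2}$, with $c_r$ small enough that $\mu_b$ satisfies the tail condition. Let
$$
n=\big\lfloor\delta^{-\min\{d,1/r\}/\kappa}\big\rfloor,\qquad a=c\,\delta^{1/\kappa}\le c\min\{n^{-1/d},n^{-r}\}.
$$
For small $c$, Proposition 2 applies. By the definition of $\kappa$, the joint distance is $O(c^{p+1}\delta)$, which is at most $\delta$ after decreasing $c$. The conditional distance is at least $a/16$. ∎

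### C.2 Gaussian Priors

**Proof of Theorem 3.** Under $\rho$, write $u=\sum_j\sqrt{\lambda_j}\,\zeta_je_j$, with $(e_j)$ orthonormal and the $\zeta_j$ independent standard Gaussians.

**Step one: the upper bound.** Fix an integer $J\ge1$. For $j\le J$, set $M_j=\lceil(J/j)^{s+1}\rceil$ and round $\zeta_j$ to a nearest point of $M_j^{-1}\mathbb Z\cap[-M_j,M_j]$. This grid has at most $3M_j^2$ points. The mean squared rounding error is at most $1/(4M_j^2)+\mathbb E\zeta_j^4/M_j^2\le4/M_j^2$. Set all later coordinates to zero.

The resulting quantizer $q$ satisfies
$$
\int|u-q(u)|^2\,d\rho\lesssim\sum_{j\le J}j^{-2s-1}(j/J)^{2s+2}+\sum_{j>J}j^{-2s-1}\lesssim J^{-2s}.
$$
Its range has diameter $O(J^{s+1})$. Since $\sum_{j\le J}\log(J/j)\le J$, the range has $e^{O(J)}$ points.

Apply Proposition 1 with $\Pi=I$ and $t=1/\delta$. Since $\mathbb EA=\mathbb EB=\rho$, quantizing $A$ and $B$ changes $(\mathbb E\,W_p^p(A,B))^{1/p}$ by $O(J^{-s})$. Part (b), applied to the indicators of the cells of $q$, gives $\mathbb E\|q_\#A-q_\#B\|\le e^{O(J)}\delta^{1/2}$. Hence, for some constant $C_1>0$,
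$$
W_p^\mu(\eta,\nu)\lesssim\delta^{1/2}+J^{-s}+e^{C_1J}\delta^{1/4}.
$$
Taking $J=1+\lfloor\log(1/\delta)/(8C_1)\rfloor$ proves the upper bound.

**Step two: the example.** For $J=1,2,4,\dots$, let $E_J$ be the orthogonal projection onto $U_J=\operatorname{span}\{e_j:J<j\le2J\}$. Set
$$
\rho_J=(E_J)_\#\rho,\qquad \tau_J=\sum_{J<j\le2J}\lambda_j,\qquad R_J^2=\frac{J\lambda_{2J}}{64e}.
$$
Both $\tau_J$ and $R_J^2$ have order $J^{-2s}$. Fix $\beta\in(0,1)$ such that $\beta\sqrt{\tau_J}\le R_J/4$ for all $J$.

Draw independent vectors $x_{J,i}\sim\rho_J$ for $1\le i\le4^J$, and put
$$
y=(2^{-J}x_{J,i})_{J,i}\in Y:=\bigoplus_J U_J^{\,4^J}.
$$
Since $\mathbb E|y|^2=\sum_J\tau_J<\infty$, this defines a Gaussian measure $\mu$ on $Y$. Let $\eta=\mu\otimes\rho$.

Now fix $J$. Independently draw $\iota$ uniformly from $\{1,\dots,4^J\}$ and $u'\sim\rho$, and set
$$
u=\sqrt{1-\beta^2}\,x_{J,\iota}+\beta E_Ju'+(I-E_J)u'.
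$$
Then $u\sim\rho$. Let $\nu$ be the law of $(y,u)$. Each $\nu^y$ is a finite mixture of Gaussians that differ from $\rho$ only in a nondegenerate finite-dimensional factor. These Gaussians are therefore equivalent to $\rho$. Using the same $(\iota,u')$ for two observations shows that
$$
W_2^2(\nu^y,\nu^{y'})\le4^{-J}\sum_i|x_{J,i}-x'_{J,i}|^2\le|y-y'|^2 .
$$

**Step three: the two distances.** Replace $x_{J,\iota}$ in $y$ by an independent copy, and call the result $\tilde y$. Given $\iota$, the pair $(\tilde y,u)$ has law $\mu\otimes\rho$. Thus
$$
W_p(\eta,\nu)\le(\mathbb E|y-\tilde y|^2)^{1/2}=2^{-J}\sqrt{2\tau_J}. \tag{11}
$$

For fixed $y$, consider the $1$-Lipschitz function
$$
\phi(v)=\min_i\big|E_Jv-\sqrt{1-\beta^2}\,x_{J,i}\big|.
$$
We have $\int\phi\,d\nu^y\le\beta\sqrt{\tau_J}\le R_J/4$.

The density of $\rho_J$ is at most $(2\pi\lambda_{2J})^{-J/2}$, and a ball of radius $R_J$ in $U_J$ has volume at most $(2\pi eR_J^2/J)^{J/2}$. Each such ball therefore has probability at most $8^{-J}$. A union bound gives $\rho(\phi\le R_J)\le2^{-J}\le1/2$, so $\int\phi\,d\rho\ge R_J/2$. By duality,
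$$
W_1(\rho,\nu^y)\ge R_J/4\gtrsim J^{-s}\qquad\text{for every }y.
$$
Choose the smallest power of two $J$ for which the right side of (11) is at most $\delta$. The pair is then $\delta$-admissible and $J\lesssim\log(e/\delta)$, which proves the lower bound. ∎
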